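# Predictive Multiplicity of Neural Networks in Closed Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive multiplicity metrics record how much the models within loss $\epsilon$ of a reference model, known as the Rashomon set, can disagree on individual samples. For neural networks these metrics are estimated by re-training, weight perturbation or dropout, which give lower bounds of unknown quality. We determine their true values for all but a bounded number of sizes or scales, without assuming that the network interpolates the data or approximates the Bayes predictor.

First, at all but $O(1/\epsilon)$ widths, the Rashomon set lets every individual receive essentially any score. Ambiguity, viable prediction range and Rashomon Capacity are then maximal, and a single dropout model can certify this.

Second, we give a formula for the largest value that any $T$ models of the Rashomon set attain, for each standard metric. It depends only on the histogram of the reference model's scores. It holds whenever doubling the width, or removing two layers, changes the optimal loss by much less than $\epsilon$. It implies that discrepancy grows as $\epsilon^{1/3}$ when the logit has a positive density at the decision boundary.

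For one hidden layer we show that the bounds on the number of exceptions are tight, the second up to a logarithm.

## 1 Introduction

A learning problem often has many almost equally accurate solutions [Breiman, 2001], and these may treat the same person differently [Marx et al., 2020]. Several metrics quantify this predictive multiplicity. Each is defined through the Rashomon set, so exact values have been confined to special hypothesis spaces, such as linear models and sparse trees.

For neural networks, one collects some members of the set and evaluates the metric on them. Hsu et al. [2024] made this fast by applying dropout to a trained network. They note that every such estimate is an under-estimate, and that dropout may only find nearby models. They also describe searching the boundary of a general Rashomon set as an open challenge. This leaves the basic questions unanswered. What are the numbers being estimated? How many models does it take to reach them, and which ones?

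We answer these questions in two steps. Suppose that some dropout model, missing a few neurons, lies strictly inside the Rashomon set. The missing neurons can then be rewired to give any individual essentially any score (Theorem 1). So the property that lets Bernoulli dropout explore the set also forces three of the metrics to their maximum. Such neurons can be spared at all but $O(1/\epsilon)$ widths, however large the dataset.

The informative quantity is therefore the multiplicity that a given number $T$ of models can exhibit. Discrepancy is the case $T=1$. Our main result, Theorem 2, computes this quantity for every $T$ and every standard metric. Where the optimal loss is flat as a function of the architecture, the metrics take the same values on the Rashomon set as on a Kullback–Leibler (KL) ball around the reference scores. A non-convex search over weights becomes a convex problem that needs one forward pass and no labels. The proof also constructs nearly extremal models.

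All proofs are in the Appendix.

## 2 Background and related work

Let $(X,Y)$ follow an arbitrary distribution $\mathcal D$ on $\mathcal X\times[c]$, where $\mathcal X\subset\mathbb R^d$ is bounded and $c\ge2$. This covers both a finite dataset and a population. Put $a=\max_x\Pr\{X=x\}$, so $a=1/n$ for $n$ distinct samples and $a=0$ for a continuous population.

The hypothesis space $\mathcal H_{K,m}$ consists of the fully connected networks $f:\mathcal X\to\mathbb R^c$ with $K$ hidden layers of at most $m$ neurons each. They have biases, the activation $\sigma(u)=\max(u,0)$ and an affine output. The scores are $h_f=\operatorname{softmax}(f)$, in the simplex $\Delta_c$. The decision $\operatorname{dec}(p)$ is the smallest index maximizing $p$. We use the cross-entropy loss with natural logarithms:
$$L(f)=-\mathbb E\log h_f(X)_Y,\qquad L^*_{K,m}=\inf_{f\in\mathcal H_{K,m}}L(f)\in[0,\log c].$$
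The spaces are nested in both $K$ and $m$. The Rényi divergence is $D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_kp_k^\alpha q_k^{1-\alpha}$, which tends to $\mathrm{KL}(p\|q)$ as $\alpha\to1$.

**The Rashomon set.** For a reference model $f\in\mathcal H_{K,m}$ and $\epsilon>0$,
$$\mathcal R(f,\epsilon)=\{g\in\mathcal H_{K,m}:L(g)\le L(f)+\epsilon\}.$$
An *empirical* Rashomon set is a list $g_1,\dots,g_T$ of its members.

**Multiplicity metrics.** We consider the six metrics studied by Hsu et al. [2024].

- *Ambiguity* is the mass of samples whose decision some model changes. *Discrepancy* is the largest mass changed by one model [Marx et al., 2020].
- *Disagreement* is the fraction of pairs of models that decide a sample differently [Kulynych et al., 2023].
- The *viable prediction range* (VPR) is the range of a sample's score across models [Watson-Daniels et al., 2023], and *score variance* is its variance [Long et al., 2023].
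- *Rashomon Capacity* (RC) is the capacity of the channel from models to classes at a sample [Hsu and Calmon, 2022].

**Describing the Rashomon set.** The set is an ellipsoid for ridge regression [Semenova et al., 2022] and can be enumerated for sparse trees [Xin et al., 2022]. For networks, adversarial weight perturbation (AWP) runs one optimization per sample and class [Hsu and Calmon, 2022].

Chou et al. [2026] show that any one prediction can be changed through the linear read-out, with all others fixed, exactly when the distinct feature vectors are linearly independent. This needs as many features as samples. Dai et al. [2025] solve knapsack problems over the Rashomon set of *all* classifiers, given the Bayes probabilities. Our networks may be much smaller than the dataset and far from Bayes optimal.

**Arguments from the learning curve.** Two papers are closest in method. Błasiok et al. [2024] prove that loss minimizers are multicalibrated at all but a few network sizes, and we borrow their way of counting exceptional sizes. Eaton et al. [2026] bound the mean squared difference of two near-optimal networks by comparing both with their average, a network of twice the size. Our upper bound refines their argument. Their result is a one-sided bound on one quantity, whereas we give asymptotically matching upper and lower bounds for all six metrics.

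We also reuse two constructions. Kuditipudi et al. [2019] use neurons freed by dropout to prove mode connectivity. Isolating samples with thin slabs is standard in memorization results [Baum, 1988].

## 3 Exploring the Rashomon set with dropped neurons

### 3.1 One dropout model saturates three metrics

Say that $f^\circ\in\mathcal H_{K,m}$ *has spare neurons* if it leaves three neurons unused in the first hidden layer and one in every other hidden layer.

**Theorem 1.** *Suppose $f^\circ$ has spare neurons and $L(f^\circ)\le L(f)+\epsilon-\gamma$ for some $\gamma>0$.*

*(a) For every $x\in\mathcal X$ and every positive $q\in\Delta_c$ with $a\max_k\log(1/q_k)<\gamma$, some $g\in\mathcal R(f,\epsilon)$ has $h_g(x)=q$. In particular, if $a\log c<\gamma$, then the ambiguity is $1$, and every $x$ satisfies*
$$\mathrm{VPR}(x)\ge1-c\,e^{-\gamma/a},\qquad \mathrm{RC}(x)\ge\log c-c\,(1+\gamma/a)\,e^{-\gamma/a}.$$
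*For $a=0$ the values are $1$ and $\log c$.*

*(b) Let $\eta\in(0,1)$, let $B$ bound all differences between logits of $f^\circ$ on $\mathcal X$, and put $M=B+\log(c/\eta)$. If $a\le\gamma/(4M)$, there is an explicit list of at most $c(\lceil8M/\gamma\rceil+1)$ models in $\mathcal R(f,\epsilon)$ with the following property. For every $x$ and every class, one of the models gives $x$ a score of at least $1-\eta$ for that class.*

The list in (b) is built by sorting the samples along a random direction. It needs no gradients, and its length depends on the data only through $B$. In comparison, AWP trains $nc$ models.

Bernoulli dropout with rate $p$ fails to leave spare neurons with probability at most $(K+3)e^{-pm/2}$. Indeed, $Z\sim\mathrm{Bin}(m,p)$ satisfies $\Pr\{Z\le2\}\le4\,\mathbb E2^{-Z}\le4e^{-pm/2}$ and $\Pr\{Z=0\}\le e^{-pm}$. Hence Theorem 1 applies with $\gamma=\epsilon/2$ as soon as
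$$\Pr\{\text{the dropout model lies in }\mathcal R(f,\epsilon/2)\}>(K+3)e^{-pm/2}.$$
For the tabular architecture of Hsu et al. ($K=1$, $m=1000$) and $p=0.02$, the right side is below $2\cdot10^{-4}$.

In a deep network, part (b) does not need large weights. Suppose $\mathcal X$ lies in the unit ball and some unit projection of $X$ has density at most $D$. The rewired neurons must then supply a gain of $G=O(DM\lceil M/\gamma\rceil)$. By homogeneity of $\sigma$, this gain can be spread evenly over the layers. The new weights then have squared norm $O(KG^{2/(K+1)})$, which is $O(K)$ once $K\ge\log G$.

### 3.2 Almost every width has neurons to spare

The model $f^\circ$ need not come from $f$. It is enough that a slightly narrower network performs almost as well.

**Corollary 1.** *Fix $\mathcal D$, $K$ and $\epsilon$. For all but at most $3+6(\log c)/\epsilon$ widths $m$, Theorem 1 applies with $\gamma=\epsilon/2$ to every reference $f\in\mathcal H_{K,m}$.*

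Thus on any dataset of more than $2(\log c)/\epsilon$ distinct samples, the true ambiguity equals $1$ at all but $O((\log c)/\epsilon)$ widths.

### 3.3 The Rashomon set without labels

Theorem 1 uses different models for different individuals. To find what a fixed number of models can do, we need the price in loss of changing many scores at once.

**Proposition 1.** *Let $f$ and $g$ be networks such that $L((1-s)f+sg)\ge L(f)-\delta$ for all $s\in[-1,1]$. Then for all $t\in(0,1)$,*
$$\mathbb ED_{1-t}(h_f\|h_g)-\frac\delta t\;\le\;L(g)-L(f)\;\le\;\mathbb ED_{1+t}(h_f\|h_g)+\frac\delta t.\tag{1}$$

A linear combination of two networks of width $m$ has width $2m$. So if $L(f)\le L^*_{K,2m}+\delta$, then (1) holds for every $g\in\mathcal H_{K,m}$. Within $\mathcal H_{K,m}$, the Rashomon set then lies between two Rényi balls, neither of which involves the labels.

## 4 Measuring predictive multiplicity in closed form

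A *metric for $T$ models* is a Borel function $\varphi:[c]\times\Delta_c^T\to[0,1]$ of the reference decision and $T$ score vectors. We require one regularity condition. For $\delta\in(0,\frac12]$, replacing every $q_j$ by
$$S_\delta q_j=(1-\delta)q_j+(\delta/c)\mathbf 1$$
must lower $\varphi$ by at most $2\delta\log(ec/\delta)$. All six metrics qualify, with RC divided by $\log c$ (Lemma A.3).

Write $H=h_f(X)$. The best value attainable by any method that collects $T$ models is
$$V_\varphi(\epsilon)=\sup_{g_1,\dots,g_T\in\mathcal R(f,\epsilon)}\mathbb E\,\varphi\big(\operatorname{dec}H;\,h_{g_1}(X),\dots,h_{g_T}(X)\big).$$
We compare it with
$$\Psi_\varphi(\epsilon)=\sup\big\{\mathbb E\,\varphi(\operatorname{dec}H;\,Q_1,\dots,Q_T)\;:\;\mathbb E\,\mathrm{KL}(H\|Q_j)\le\epsilon\text{ for all }j\big\}.\tag{2}$$
Here the $Q_j$ are arbitrary random score vectors, jointly distributed with $H$. Problem (2) is linear in their joint law, and it depends on the data and the network only through the law of $H$.

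One instance of (2) recurs below. If $p_{(1)}\ge p_{(2)}$ are the two largest entries of $p$, put
$$\kappa(p)=p_{(1)}\log\frac{2p_{(1)}}{p_{(1)}+p_{(2)}}+p_{(2)}\log\frac{2p_{(2)}}{p_{(1)}+p_{(2)}}\in[0,\log2],$$
$$\Gamma(b)=\sup\{\mathbb E\,w(H):0\le w\le1,\ \mathbb E\,w(H)\kappa(H)\le b\}.$$
We will see that $\kappa$ is the KL cost of changing a decision. Thus $\Gamma(b)$ is the mass of decisions that a budget $b$ can change.

**Theorem 2.** *Let $f\in\mathcal H_{K,m}$, let $\varphi$ be a metric for $T$ models, and let $\delta\in(0,\frac12]$. Put*
$$\lambda=2+\log(c/\delta),\qquad\theta=\sqrt{\lambda\delta/\epsilon},\qquad m_0=3c^2\big\lceil\sqrt{c/\delta}\,\big\rceil^{c-1}+2T,$$
*and assume $\theta\le1/20$.*

*(a) If $L(f)\le L^*_{K,2m}+\delta$, then*
$$V_\varphi(\epsilon)\le(1+3\theta)\Psi_\varphi(\epsilon)+2\lambda\delta.$$

*In (b) and (c), assume also that $K\ge3$, $m\ge m_0$ and $a\le\delta/m_0$.*

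*(b) If both $f$ and some $f'\in\mathcal H_{K-2,m-1}$ have loss at most $L^*_{K,2m}+\delta$, then*
$$V_\varphi(\epsilon)\ge(1-20\theta)\Psi_\varphi(\epsilon)-3\lambda\delta-\beta.$$
*Here $\beta=0$ if $\varphi$ ignores the reference decision, and $\beta=2\Gamma(12\delta)$ otherwise.*

*(c) If $f\in\mathcal H_{K-2,m-1}$ and $L(f)\le L^*_{K,m}+\delta$, the same lower bound holds with $\beta=0$.*

The term $\beta$ accounts for samples on which the reference is nearly tied. Among the six metrics it is needed only for discrepancy, as Section 5 shows. For two classes, $m_0=O(T+\delta^{-1/2})$. The error terms do not involve the dimension, the number of parameters or the size of the weights.

The hypotheses ask only that the optimal loss be locally flat. A much larger network may still be far better than $f$. Since the loss is bounded, flatness can fail only a bounded number of times.

**Corollary 2.** *Fix $\mathcal D$, $\epsilon$, $T$ and $\delta$ as above, with $\theta\le1/20$ and $a\le\delta/m_0$. Consider architectures $(K_i,n_i)_{i\ge0}$ with depths $K_0\ge1$, $K_{i+1}\ge K_i+2$ and widths $n_i\ge m_0$.*

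*(i) Suppose $n_{i+1}\ge2n_i$. For all but $4(\log c)/\delta$ indices $i\ge1$, parts (a) and (b) hold for every metric and every $f$ within $\delta/2$ of optimal in $\mathcal H_{K_i,n_i}$.*

*(ii) Suppose only $n_{i+1}\ge n_i+1$. For all but $(\log c)/\delta$ indices $i\ge1$, part (c) holds for some $f$ within $\delta$ of optimal in $\mathcal H_{K_i,n_i}$.*

At a fixed depth, the same count shows that the upper bound for near-minimizers fails on at most $O((\log c)/\delta)$ octaves $[m,2m]$ of widths. For fixed $c$ and $\theta$, this is $O(\epsilon^{-1}\log(1/\epsilon))$ octaves. The next result shows that this count is optimal up to the logarithm, and that Corollary 1 is optimal up to a constant.

**Proposition 2.** *Let $K=d=1$ and $c=2$, and let $\epsilon$ be sufficiently small.*

*(a) There is a distribution with $a=0$ and $\Omega(1/\epsilon)$ widths at which every $f$ within $\epsilon$ of optimal has ambiguity at most $2/3$.*

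*(b) Let $\varphi$ be the squared difference between two models' scores for class 1, so that $\Psi_\varphi(\epsilon)\le2\epsilon$. There is a dataset with arbitrarily small $a$, and $\Omega(1/\epsilon)$ disjoint and arbitrarily long octaves, with the following property. At all but $O(1/\epsilon)$ of the widths in these octaves, every reference has $V_\varphi(\epsilon)\ge10\epsilon$.*

## 5 Applications of the closed form

We first evaluate (2).

**Proposition 3.** *Let $\epsilon>0$.*

*(a) If $H$ takes finitely many values and $\varphi$ is symmetric in the $T$ models, then*
$$\Psi_\varphi(\epsilon)=\min_{\mu\ge0}\Big\{\mu T\epsilon+\mathbb E\sup_{q_1,\dots,q_T>0}\Big[\varphi(\operatorname{dec}H;q_1,\dots,q_T)-\mu\sum_j\mathrm{KL}(H\|q_j)\Big]\Big\}.$$

*(b) For the ambiguity of $T$ models, $\Psi_\varphi(\epsilon)=\Gamma(T\epsilon)$. If $T\ge2$, the same holds for the indicator that the $T$ decisions are not all equal.*

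**Estimation from one forward pass.** The indicator in (b) ignores the reference decision and is a lower bound on ambiguity. So under the hypotheses of Theorem 2(b), the largest ambiguity $A_T$ of $T\ge2$ models satisfies
$$(1-20\theta)\Gamma(T\epsilon)-3\lambda\delta\;\le\;A_T\;\le\;(1+3\theta)\Gamma(T\epsilon)+2\lambda\delta.$$
Discrepancy is $A_1$ and obeys the same bounds, with $\beta$ subtracted on the left.

To compute $\Gamma(T\epsilon)$ on $n$ samples, sort the costs $\kappa(h_f(x_i))$. Then take samples in that order, the last one fractionally, until their costs sum to $nT\epsilon$. Only the scores are used, so the white-box access that dropout requires is unnecessary.

**A cube-root law.** Let $c=2$, and suppose the reference logit $z$ has a density that is continuous at $0$ with value $\rho>0$. The cost $\kappa=z^2/8+O(z^4)$ increases with $|z|$. As $\tau\to0$, the samples with $|z|\le\tau$ have mass $\sim2\rho\tau$ and total cost $\sim\rho\tau^3/12$. Therefore
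$$\Gamma(b)\sim(96\rho^2b)^{1/3}\qquad(b\to0).$$
In the regime of Theorem 2, discrepancy is thus of order $\epsilon^{1/3}$. For $\rho=0.1$ and $\epsilon=0.004$, the leading term is about $16\%$.

**How many models to collect.** Since $\kappa\le\log2$, we have $\Gamma(T\epsilon)=1$ once $T\ge(\log2)/\epsilon$. Random perturbations can be much less efficient. Suppose each sampled model adds to each logit a centered sub-Gaussian variable with variance proxy $O(\epsilon)$, and suppose $z$ has a bounded density. Integrating the union bound $\min\{1,Te^{-\Omega(z^2/\epsilon)}\}$ gives expected ambiguity $O(\sqrt{\epsilon\log(eT)})$. Such a sampler needs $e^{\Omega(1/\epsilon)}$ models to reach constant ambiguity.

## 6 Discussion

**Limitations.** Theorem 2 needs a reference that is nearly optimal at a scale finer than $\epsilon$, and we give no efficient test for this. In the worst case, the exceptions in Corollary 2(i) extend to sizes exponential in $1/\delta$. That count is therefore informative mainly for population risk.

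The lower bounds of Theorem 2 need three hidden layers, and $m_0$ is exponential in the number of classes. Theorem 1 and Theorem 2(a) have neither restriction. Finally, our results concern the Rashomon set as it is defined, which may contain models that ordinary training never returns.

**Future directions.** It remains open whether the lower bound of Theorem 2 has a dimension-free analogue for one hidden layer. Strongly regularized classes, where ambiguity need not saturate, are another natural target. For unconstrained networks, our results support reporting the curve $\Gamma$ in place of a single estimate of ambiguity.

**Ethics statement.** By Theorem 1, near-optimal loss is no evidence that a model was not altered to target a person. An audit for such targeting needs information beyond the loss.

## Appendix A: Omitted proofs

### A.1 Useful lemmas

The first lemma supplies a direction that separates individuals.

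**Lemma A.1.** *For each $x$, almost every $v\in\mathbb R^d$ satisfies $\Pr\{v^\top X=v^\top x,\ X\ne x\}=0$. Also, almost every $v$ satisfies $\Pr\{v^\top X=u\}\le a$ for all $u\in\mathbb R$.*

*Proof.* For $x'\ne x$, the set $\{v:v^\top x'=v^\top x\}$ is null, so Fubini's theorem gives the first claim. Likewise, if $X'$ is an independent copy of $X$, almost every $v$ has $\Pr\{v^\top X=v^\top X',X\ne X'\}=0$. Fix such a $v$ and suppose $\Pr\{v^\top X=u\}>0$. Two independent draws conditioned on this event then coincide almost surely. So the conditional law is a point mass, and the event has probability at most $a$. ∎

The second lemma compares divergences when the second argument is bounded away from zero.

**Lemma A.2.** *Let $p,p',q\in\Delta_c$ be positive, with all $q_k\ge e^{-M}$. Put $\lambda=M+2$. For $0<t\le1/\lambda$,*
$$D_{1-t}(p\|q)\ge(1-t\lambda)\mathrm{KL}(p\|q),\qquad D_{1+t}(p\|q)\le(1+t\lambda)\mathrm{KL}(p\|q).\tag{A.1}$$
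*Moreover,*
$$\big|\sqrt{\mathrm{KL}(p\|q)}-\sqrt{\mathrm{KL}(p'\|q)}\big|\le\sqrt\lambda\,\big\|\sqrt p-\sqrt{p'}\big\|_2.\tag{A.2}$$

*Proof.* Let $F(r)=e^r-1-r$. We claim that
$$r^2\le\lambda F(r)\quad\text{for }r\ge-M.\tag{A.3}$$
For $r\ge0$ this follows from $F(r)\ge r^2/2$. For $r=-u\le0$, we have $(2+u)F(-u)-u^2=(2+u)e^{-u}-2+u$. This vanishes at $0$ and has derivative $1-(1+u)e^{-u}\ge0$, which proves the claim.

Next, $F(sr)\le s^2\lambda F(r)$ whenever $|s|\le1/\lambda$ and $r\ge-M$. If $sr\le1$, use $F(sr)\le(sr)^2$ and (A.3). If $sr>1$, then $s$ and $r$ are both positive, and the power series gives $F(sr)\le s^2F(r)$.

Put $r_k=\log(q_k/p_k)\ge-M$. Then $\mathrm{KL}(p\|q)=-\sum_kp_kr_k=\sum_kp_kF(r_k)$. Since $\log y\le y-1$,
$$-sD_{1-s}(p\|q)=\log\sum_kp_ke^{sr_k}\le\sum_kp_k\big(sr_k+F(sr_k)\big)\le(-s+s^2\lambda)\mathrm{KL}(p\|q).$$
Taking $s=\pm t$ gives (A.1).

For (A.2), let $G_k(u)=u^2\log(u^2/q_k)-u^2+q_k$ on $(0,1]$, so that $\mathrm{KL}(p\|q)=\sum_kG_k(\sqrt{p_k})$. With $r=\log(q_k/u^2)\ge-M$, we have $G_k=u^2F(r)$ and $G_k'=-2ur$. Wherever $r\ne0$, (A.3) gives $|(\sqrt{G_k})'|=|r|/\sqrt{F(r)}\le\sqrt\lambda$. So each $\sqrt{G_k}$ is $\sqrt\lambda$-Lipschitz, and (A.2) follows from the triangle inequality in $\mathbb R^c$. ∎

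**Lemma A.3.** *The six metrics satisfy the regularity condition of Section 4.*

*Proof.* The map $S_\delta$ preserves decisions. It multiplies ranges by $1-\delta$ and variances by $(1-\delta)^2$. For RC, the usual bounds on the entropy of a mixture give
$$0\le\operatorname{Ent}(S_\delta q)-\operatorname{Ent}(q)\le\delta\log c+\operatorname{Ent}(\delta,1-\delta)\le\delta\log(ec/\delta).$$
Since $S_\delta$ commutes with averaging, every mutual information falls by at most $\delta\log(ec/\delta)$. Finally, $1/\log c<2$. ∎

### A.2 Proof of Theorem 1

A *hat* is a piecewise linear function that rises from $0$ to $1$ and returns to $0$, with three knots. It is a linear combination of three ReLUs. Being non-negative, it passes unchanged through one neuron in each later layer. Hence $f^\circ(x)+\Lambda(v^\top x)\,y$ lies in $\mathcal H_{K,m}$ for every hat $\Lambda$, every $v\in\mathbb R^d$ and every $y\in\mathbb R^c$.

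**(a)** Take $v$ from the first part of Lemma A.1 and put
$$g_s(x')=f^\circ(x')+\big(1-|v^\top(x'-x)|/s\big)_+\big(\log q-f^\circ(x)\big).$$
Then $h_{g_s}(x)=q$. As $s\downarrow0$, the functions $g_s$ are uniformly bounded and converge to $f^\circ$ at $\mathcal D$-almost every $x'\ne x$. By dominated convergence,
$$\lim_{s\downarrow0}L(g_s)\le L(f^\circ)+a\max_k\log(1/q_k)<L(f)+\epsilon.$$
So $g_s\in\mathcal R(f,\epsilon)$ for small $s$.

Now apply this to $q^{(k)}=\eta\mathbf 1+(1-c\eta)e_k$ for each $k\in[c]$, where $e^{-\gamma/a}<\eta<1/c$. Every decision occurs at $x$, and the range of each score is at least $1-c\eta$. The uniform distribution on these $c$ models has mutual information
$$\log c-\operatorname{Ent}(q^{(1)})\ge\log c-c\eta\log(e/\eta).$$
Let $\eta\downarrow e^{-\gamma/a}$.

**(b)** Take $v$ from the second part of Lemma A.1, and let $N=\lceil8M/\gamma\rceil$. List the distinct values among the $i/N$-quantiles of $v^\top X$ for $0<i<N$, together with the infimum and supremum of $v^\top x$ on $\mathcal X$. Call them $s_0<\dots<s_r$, where $r\le N$. Each open interval between consecutive values has mass at most $1/N$.

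Put $s_{-1}=s_0-1$ and $s_{r+1}=s_r+1$. For $0\le i\le r$, let $\Lambda_i$ be the hat with knots $s_{i-1},s_i,s_{i+1}$, and define
$$g_{i,k}(x)=f^\circ(x)+2M\Lambda_i(v^\top x)\,e_k.$$
Adding $u\ge0$ to one logit raises the loss by at most $u$. Hence
$$L(g_{i,k})-L(f^\circ)\le2M(2/N+a)\le\gamma.$$
Every $x$ has $\Lambda_i(v^\top x)\ge\frac12$ for some $i$. For that $i$, logit $k$ of $g_{i,k}(x)$ exceeds all others by at least $\log(c/\eta)$. Its score is therefore at least $1-\eta$. ∎

### A.3 Proof of Corollary 1

By telescoping, $\sum_{m\ge4}(L^*_{K,m-3}-L^*_{K,m})\le3\log c$. The terms are non-negative, so at most $6(\log c)/\epsilon$ of them are $\epsilon/2$ or more. For every other $m\ge4$, some $f^\circ\in\mathcal H_{K,m-3}$ has $L(f^\circ)\le L^*_{K,m}+\epsilon/2\le L(f)+\epsilon/2$. ∎

### A.4 Proof of Proposition 1

The scores of $(1-s)f+sg$ are proportional to $h_f^{1-s}h_g^s$. Taking logarithms gives the identity for logarithmic opinion pools [cf. Heskes, 1998]:
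$$L((1-s)f+sg)=L(f)+s\big[L(g)-L(f)-\mathbb ED_{1-s}(h_f\|h_g)\big].$$
The left side is at least $L(f)-\delta$. Take $s=t$ and $s=-t$. ∎

### A.5 Proof of Theorem 2

Put $M=\log(c/\delta)$ and $t=\theta/\lambda$. Then
$$\lambda=M+2,\qquad t\lambda=\theta,\qquad\delta/t=\theta\epsilon,\qquad\lambda\delta=\theta^2\epsilon.$$
The entries of $S_\delta q$ are at least $e^{-M}$, so Lemma A.2 applies to it. Also $S_\delta q\ge(1-\delta)q$ and $-\log(1-\delta)\le2\delta\le\theta^2\epsilon$. Hence, for $D=D_{1-t}$ and for $D=\mathrm{KL}$,
$$D(p\|S_\delta q)\le D(p\|q)+\theta^2\epsilon.\tag{A.4}$$

Mixing feasible laws shows that $\Psi_\varphi$ is concave on $[0,\infty)$, and it is non-negative. Thus $\Psi_\varphi(u\epsilon)\le u\Psi_\varphi(\epsilon)$ for $u\ge1$, and the reverse inequality holds for $0\le u\le1$.

**Part (a).** Let $g_1,\dots,g_T\in\mathcal R(f,\epsilon)$, and put $Q_j=S_\delta h_{g_j}(X)$. By (A.1), (A.4) and (1),
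$$(1-\theta)\,\mathbb E\,\mathrm{KL}(H\|Q_j)\le\mathbb ED_{1-t}(H\|h_{g_j}(X))+\theta^2\epsilon\le(1+\theta+\theta^2)\epsilon.$$
Since $\theta\le1/4$, the $Q_j$ are feasible in (2) at tolerance $(1+3\theta)\epsilon$. Applying $S_\delta$ lowered $\varphi$ by at most $2\lambda\delta$. Concavity gives (a).

**Part (b).** We turn a feasible point of (2) into $T$ networks. Put $b=(1-10\theta)^2\epsilon$ and fix $\zeta>0$. Choose $Q^0=(Q^0_1,\dots,Q^0_T)$ feasible at tolerance $b$, with value at least $\Psi_\varphi(b)-\zeta$. Realize it jointly with $X$ by drawing from its conditional law given $H$. Put $Q_j=S_\delta Q^0_j$. By (A.4) and regularity,
$$\sqrt{\mathbb E\,\mathrm{KL}(H\|Q_j)}\le(1-9\theta)\sqrt\epsilon,\qquad\mathbb E\,\varphi(\operatorname{dec}H;Q)\ge\Psi_\varphi(b)-\zeta-2\lambda\delta.\tag{A.5}$$

*Step 1: the smaller network has almost the same scores.* Let $H'=h_{f'}(X)$. We have $L(f')-L(f)\le\delta$, so (1) at order $\frac12$ gives
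$$\mathbb E\big\|\sqrt H-\sqrt{H'}\big\|_2^2\le\mathbb ED_{1/2}(H\|H')\le3\delta.\tag{A.6}$$
The first inequality is $2(1-y)\le-2\log y$ with $y=\sum_k\sqrt{H_kH'_k}$.

Suppose $k=\operatorname{dec}H$ differs from $l=\operatorname{dec}H'$. Then
$$\big(\sqrt{H_k}-\sqrt{H'_k}\big)+\big(\sqrt{H'_l}-\sqrt{H_l}\big)\ge\sqrt{H_{(1)}}-\sqrt{H_{(2)}}.$$
Using $\log y\le y-1$ in the definition of $\kappa$, we obtain
$$\kappa(H)\le\frac{(H_{(1)}-H_{(2)})^2}{H_{(1)}+H_{(2)}}\le2\Big(\sqrt{H_{(1)}}-\sqrt{H_{(2)}}\Big)^2\le4\big\|\sqrt H-\sqrt{H'}\big\|_2^2.$$
By (A.6), the function $w(H)=\Pr\{\operatorname{dec}H\ne\operatorname{dec}H'\mid H\}$ has $\mathbb E\,w\kappa\le12\delta$. Therefore
$$\Pr\{\operatorname{dec}H\ne\operatorname{dec}H'\}\le\Gamma(12\delta).\tag{A.7}$$

*Step 2: cells.* Let $J=\lceil\sqrt{c/\delta}\,\rceil$. For $x\in\mathcal X$, put $z=f'(x)$, $k=\operatorname{dec}h_{f'}(x)$ and $u_l=e^{(z_l-z_k)/2}\in(0,1]$. Assign $x$ to a cell according to $k$ and the integers $\lceil Ju_l\rceil$ for $l\ne k$. There are $N\le cJ^{c-1}$ cells. Each is a conjunction of tests, or negated tests, from a list of $c(c-1)J$ tests:
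$$z_l-z_k>2\log(i/J)\qquad(k\ne l,\ 1\le i\le J).$$

We have $\sqrt{h_{f'}(x)}=u/\|u\|_2$ and $\|u\|_2\ge1$. Projection onto the unit ball is 1-Lipschitz. So within a cell, the vectors $\sqrt{h_{f'}(x)}$ are at distance at most $\sqrt{c-1}/J\le\sqrt\delta$ from each other.

Choose one value $p_C$ of $h_{f'}$ in each cell $C$, and let $P$ be this value for the cell containing $X$. Then $\operatorname{dec}P=\operatorname{dec}H'$, and (A.6) gives
$$\big(\mathbb E\|\sqrt H-\sqrt P\|_2^2\big)^{1/2}\le3\sqrt\delta.$$
By (A.2) and Minkowski's inequality, *every* random score vector $W$ with entries at least $e^{-M}$ satisfies
$$\Big|\sqrt{\mathbb E\,\mathrm{KL}(H\|W)}-\sqrt{\mathbb E\,\mathrm{KL}(P\|W)}\Big|\le3\theta\sqrt\epsilon.\tag{A.8}$$

*Step 3: finitely many score patterns suffice.* Consider the bounded random vector consisting of the $N$ cell indicators, the value $\varphi(\operatorname{dec}P;Q)$ and the $T$ values $\mathrm{KL}(P\|Q_j)$. It lies in an affine space of dimension $N+T$, and its mean lies in the convex hull of its range.

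By Carathéodory's theorem, the same mean is obtained from $N'\le N+T+1\le m_0$ pairs $(C_i,q^i)$ with positive weights $w_i$. Here each $q^i$ is a $T$-tuple of score vectors with entries at least $e^{-M}$. The weights belonging to a cell sum to the mass of that cell.

Take $v$ from the second part of Lemma A.1. Cut each cell into consecutive slabs along $v^\top x$, one for each of its pairs. Place each cut at the first threshold where the cumulative mass reaches the cumulative weight. The overshoot is at most $a$, so slab $i$ has mass within $a$ of $w_i$. Cells of zero mass may be ignored.

Define $\tilde Q(x)=q^i$ on slab $i$. Since $N'a\le\delta$, $\varphi\in[0,1]$ and $\mathrm{KL}(p_C\|q^i_j)\le M$,
$$\mathbb E\,\varphi(\operatorname{dec}P;\tilde Q)\ge\mathbb E\,\varphi(\operatorname{dec}P;Q)-\delta,\qquad\mathbb E\,\mathrm{KL}(P\|\tilde Q_j)\le\mathbb E\,\mathrm{KL}(P\|Q_j)+\theta^2\epsilon.$$
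Combine the first inequality with (A.5), using (A.7) twice if $\varphi$ depends on the reference decision. This gives
$$\mathbb E\,\varphi(\operatorname{dec}H;\tilde Q)\ge\Psi_\varphi(b)-\zeta-3\lambda\delta-\beta.\tag{A.9}$$
Combine the second with (A.5), using (A.8) twice. This gives
$$\sqrt{\mathbb E\,\mathrm{KL}(H\|\tilde Q_j)}\le(1-9\theta+3\theta+\theta+3\theta)\sqrt\epsilon=(1-2\theta)\sqrt\epsilon.\tag{A.10}$$

*Step 4: the networks.* For $R>0$ and $j\in[T]$, build $g_{j,R}$ as follows.

- Layers $1$ to $K-2$ compute the hidden layers of $f'$. One further neuron per layer carries $v^\top x$, shifted to be non-negative on $\mathcal X$.
- Every test that defines a slab now has the form $\xi>0$, where $\xi$ is affine in the outputs of layer $K-2$. Layer $K-1$ computes the ramp $\sigma(R\xi)-\sigma(R\xi-1)$ for each test. This takes at most $2c(c-1)J+2N'\le m_0-c$ neurons.
- Layer $K$ has one neuron per slab, equal to $\sigma(1-\text{sum of violations})$. The violation of a required test is one minus its ramp. The violation of a negated test is its ramp.
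- The output is the sum over $i$ of neuron $i$ times $\log q^i_j$.

These networks lie in $\mathcal H_{K,m}$, and their outputs are bounded uniformly in $R$. For each fixed $x$, all ramps equal the indicators of their tests once $R$ is large. So almost surely $h_{g_{j,R}}(X)=\tilde Q_j(X)$ for all large $R$.

By dominated convergence, the metric of $(g_{1,R},\dots,g_{T,R})$ tends to the left side of (A.9). By (1), dominated convergence, (A.1) and (A.10),
$$\limsup_{R\to\infty}L(g_{j,R})-L(f)\le\mathbb ED_{1+t}(H\|\tilde Q_j)+\theta\epsilon\le\big[(1+\theta)(1-2\theta)^2+\theta\big]\epsilon<\epsilon.$$
Thus all $T$ networks belong to $\mathcal R(f,\epsilon)$ for large $R$. Finally, let $\zeta\downarrow0$ and use $\Psi_\varphi(b)\ge(1-20\theta)\Psi_\varphi(\epsilon)$.

**Part (c).** Take $f'=f$. Then $H'=H$, so Step 1 is unnecessary and $\beta=0$. The only remaining use of (1) is for the pair $(f,g_{j,R})$.

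These two networks share their first $K-2$ layers. The last two hidden layers of $g_{j,R}$ each have $c$ free neurons, which can carry the logits of $f$ after a shift. So every linear combination of the two lies in $\mathcal H_{K,m}$, and Proposition 1 applies. ∎

### A.6 Proof of Corollary 2

Write $\ell_i=L^*_{K_i,n_i}$.

For (i), we have $L^*_{K_i-2,n_i-1}\le\ell_{i-1}$ and $L^*_{K_i,2n_i}\ge\ell_{i+1}$. So the hypotheses of (a) and (b) hold whenever $\ell_{i-1}-\ell_{i+1}<\delta/2$. These differences are non-negative and sum to at most $2\log c$.

For (ii), a suitable $f$ exists whenever $\ell_{i-1}-\ell_i<\delta$. These differences sum to at most $\log c$. ∎

### A.7 Proof of Proposition 2

Identify a network with the difference of its two logits, call the classes $+$ and $-$, and write $L^*_m=L^*_{1,m}$. A network of width $m$ has at most $m$ knots. Conversely, a continuous piecewise linear function with $k$ knots needs at most $k+1$ neurons on a bounded interval. It needs at most $k$ if its leftmost piece is constant.

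**(a)** Let $\eta\le1/6$ be an absolute constant chosen below. Assume $\epsilon\le\eta$, and put $N=\lfloor\eta/(12\epsilon)\rfloor$. Spread mass $1-\eta$ uniformly on $[0,1]$, where the label is $+$ with probability $e/(1+e)$. The optimal logit there is $1$. Spread mass $\eta/N$ uniformly on each interval $[2i,2i+1]$ for $1\le i\le N$, with deterministic labels that alternate in $i$.

*Many widths have a large marginal value.* A network of width $m\le N-3$ has fewer than $N-1$ sign changes. So on one of the $N$ intervals it nowhere has the strictly correct sign, and its loss there is at least $\log2$. A tall trapezoid, made of four neurons, makes this loss arbitrarily small and affects no other data. Hence
$$L^*_{m+4}\le L^*_m-\eta(\log2)/N.$$
Since $\eta(\log2)/(4N)>2\epsilon$, there are $\Omega(1/\epsilon)$ widths $m$ with
$$L^*_{m-1}-L^*_m>2\epsilon.\tag{A.11}$$

*At these widths no sample in $(0.3,0.7)$ is ambiguous.* Any $g\in\mathcal R(f,\epsilon)$ has $L(g)\le L^*_m+2\epsilon$. Comparing with the constant $1$, the average excess loss of $g$ on $[0,1]$ is at most $4\eta/(1-\eta)$. A logit outside $[0.98,1.02]$ has excess loss at least some positive absolute constant. Choose $\eta$ so small that such logits occupy length less than $0.1$.

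Then $g$ takes a value in $[0.98,1.02]$ at some point of each of $[0,0.1]$, $[0.2,0.3]$, $[0.7,0.8]$ and $[0.9,1]$. Suppose $g(x)\le0$ for some $x\in(0.3,0.7)$. The four secant slopes through these five points are, in order, at least $-0.4$, below $-1$, above $1$, and at most $0.4$. So $g$ has at least three knots in $(0,1)$.

Replace $g$ by the continuous function that equals $1$ on $(-\infty,1]$, is linear on $[1,2]$, and agrees with $g$ afterwards. It has at most $m-1$ knots, a constant leftmost piece, and no larger loss. This contradicts (A.11). So every model in the set is positive on $(0.3,0.7)$, which has mass $0.4(1-\eta)\ge1/3$.

**(b)** By Pinsker's inequality, each feasible $Q_j$ has $\mathbb E(Q_{j,1}-H_1)^2\le\epsilon/2$. Hence $\Psi_\varphi(\epsilon)\le2\epsilon$.

Let $I=\lfloor10^{-6}/\epsilon\rfloor$, let $N_1\ge2000$ be arbitrary, and put $N_{i+1}=1000N_i$. For $i\in[I]$, group $i$ has mass $1/I$. It consists of $2N_i$ equally spaced points of equal mass in $[i,i+\frac12]$, with alternating labels. Repeating points turns this distribution into a dataset.

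Fix $j\in[I]$ and a width $m\in[N_j/8,N_j/4]$ with $L^*_{m-7}-L^*_m<\epsilon$. By telescoping, this condition excludes at most $7(\log2)/\epsilon$ widths in total. Choose $g\in\mathcal H_{1,m-7}$ with loss arbitrarily close to $L^*_{m-7}$. Then $g\in\mathcal R(f,\epsilon)$ for every reference $f$.

*The model $g$ partly fits group $j$.* Let $G_i$ be $\log2$ minus its mean loss on group $i$. Let $h$ be its score for $+$. Let $\bar h_i^+$ and $\bar h_i^-$ be the means of $h$ on the positive and negative points of group $i$. Since $\log y\le y-1$ and $h$ has total variation at most $m+1$,
$$G_i\le\bar h_i^+-\bar h_i^-\le(m+1)/N_i.$$
Thus $\sum_{i>j}G_i\le0.001$.

A network of width $m-7$ can fit any $\lfloor(m-7)/3\rfloor$ points arbitrarily well with hats, while keeping logit $0$ on the others. This suffices for all groups $i<j$, which have at most $0.004N_j$ points, together with $\lceil N_j/30\rceil$ points of group $j$. As $(\log2)/60>0.011$, we may assume that
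$$\sum_iG_i\ge(j-1)\log2+0.011.$$
Each $G_i$ is at most $\log2$. It follows that $\bar h_j^+-\bar h_j^-\ge G_j\ge0.01$.

*Shifted copies of $g$ disagree with it.* Shift the values of $g$ on group $j$ cyclically by an even number of places, and keep its values on the other groups. This translates two pieces of the graph and joins them to the rest by segments, adding at most six knots. The result lies in $\mathcal H_{1,m}$ and has the same loss as $g$.

Averaged over the $N_j$ shifts, the mean squared change of the score on group $j$ equals
$$\frac1{N_j}\sum_x\big(h(x)-\bar h_j^{\,y(x)}\big)^2,\tag{A.12}$$
where $x$ ranges over the group and $y(x)$ is its label.

Split the group into disjoint consecutive triples. At least $\lfloor2N_j/3\rfloor-m\ge N_j/3$ of them span no knot, and $h$ is monotone on each of these. Each such triple therefore contains a positive point $x^+$ and a negative point $x^-$ with $h(x^+)\le h(x^-)$. These two points contribute at least $(0.01)^2/2$ to the sum.

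So (A.12) is at least $10^{-4}/6$. Some shift then gives $\mathbb E\varphi\ge10^{-5}/I\ge10\epsilon$. ∎

### A.8 Proof of Proposition 3

**(a)** Permuting the $Q_j$ uniformly at random preserves the objective. So the $T$ constraints in (2) can be replaced by the single constraint $\sum_j\mathbb E\,\mathrm{KL}(H\|Q_j)\le T\epsilon$. The function $\Psi_\varphi$ is concave and non-decreasing, so it has a non-negative supergradient at $\epsilon>0$. Hence
$$\Psi_\varphi(\epsilon)=\min_{\mu\ge0}\Big\{\mu T\epsilon+\sup_{b\ge0}\big[\Psi_\varphi(b)-\mu Tb\big]\Big\}.$$
The inner supremum equals the supremum of $\mathbb E[\varphi-\mu\sum_j\mathrm{KL}(H\|Q_j)]$ over all laws with finite divergences. This can be maximized separately for each value of $H$.

**(b)** We first check that $\kappa(p)=\inf\{\mathrm{KL}(p\|q):\operatorname{dec}q\ne\operatorname{dec}p\}$. Let $k=\operatorname{dec}p$ and $l=\operatorname{dec}q$ be different, so that $q_l\ge q_k$. The chain rule for KL, applied to the event $\{k,l\}$, gives
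$$\mathrm{KL}(p\|q)\ge p_k\log\frac{2p_k}{p_k+p_l}+p_l\log\frac{2p_l}{p_k+p_l}.$$
The right side decreases in $p_l$ on $(0,p_k]$, so it is at least $\kappa(p)$. Conversely, averaging the two largest entries of $p$, and then perturbing slightly, changes the decision at a cost arbitrarily close to $\kappa(p)$.

Given feasible $Q$, let $w(H)$ be the conditional probability that some decision differs from $\operatorname{dec}H$. Then
$$\mathbb E\,w\kappa\le\sum_j\mathbb E\,\mathrm{KL}(H\|Q_j)\le T\epsilon.$$
This proves $\Psi_\varphi(\epsilon)\le\Gamma(T\epsilon)$ for both metrics.

For the reverse inequality, take $w$ with $\mathbb E\,w\kappa\le T\epsilon$, and let $\zeta\in(0,1)$. With probability $(1-\zeta)w(H)$, pick one index $j$ uniformly and change its decision at cost at most $\kappa(H)+\zeta T\epsilon$. Set all other score vectors equal to $H$. Each index has expected cost at most $(1-\zeta)(1+\zeta)\epsilon\le\epsilon$.

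The ambiguity is then $(1-\zeta)\mathbb E\,w$. For $T\ge2$, this is also the probability that the decisions are not all equal. Let $\zeta\downarrow0$ and take the supremum over $w$. ∎
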